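# A Square-Root-Data Selection Algorithm for Which Better Hypotheses Never Hurt

Claude

*Autonomous unpublished manuscript*

## Preface

A wrapper that picks a hypothesis has two inputs, the validation data and the candidates. Work on monotone learning asks whether more data can do harm. This paper asks whether better candidates can do harm, and how much data it takes to rule this out.

**Abstract.** Kam showed that returning the best of $k$ hypotheses on validation data gives a monotone learning curve when every hypothesis has its own validation sample. Private samples make the outcome depend on the true errors alone, but multiply the data requirement by $k$. Even with private samples, replacing a hypothesis by a better one can raise the expected error of the result. We show that, up to logarithms, the right price for removing the dependence between hypotheses is $\sqrt k$, and that the same price guarantees that better hypotheses never hurt. Our algorithm comes within $\delta$ of the best hypothesis using $\tilde O(\sqrt k/\delta^2)$ instances. Its expected error never rises when an instance is added or a hypothesis is improved, however the hypotheses are correlated. Conversely, every selection rule whose expected error depends on the true errors alone needs $\Omega(\sqrt k/\delta^2)$ instances. If an improvement may hurt by at most $\tau$, the price becomes $\min\{\sqrt k,\log(1/\tau)\}$, again up to logarithms. The algorithm is classical, but the square root comes from Grover's search.

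## I. Introduction

Monotone wrappers choose among trained hypotheses by means of validation data [2, 3]. Kam [1] isolated this step. His algorithm returns a hypothesis with the fewest validation mistakes and breaks ties uniformly. He proves it monotone for two arbitrary hypotheses, and for $k$ hypotheses that classify independently. He obtains independence by giving each hypothesis a private sample, and names the resulting factor $k$ as a weakness.

Private samples have a useful effect of their own: the law of the outcome is determined by the true errors $\epsilon_1,\dots,\epsilon_k$. It no longer matters which hypotheses make the same mistakes. We call a rule with this property *dependence-free*.

Once the expected error is a function of $\epsilon_1,\dots,\epsilon_k$, one would expect it to increase in each of them. We call such a rule *order-preserving*. Kam's algorithm is not order-preserving, because a mediocre hypothesis is harder to reject than a terrible one. Improving the learner inside a wrapper can therefore make the wrapper worse.

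We ask three subquestions.

1) For $|H|=2$, can a rule be accurate, monotone and order-preserving at once?
2) For $|H|=k$, how much data does it take to be dependence-free, or order-preserving? Is the factor $k$ necessary?
3) How much is saved if small violations of the order are tolerated?

The first answer is yes. The table answers the other two. It lists the number of instances needed to come within $\delta$ of the best hypothesis in expectation. A tilde hides powers of $\log(k/\delta)$.

| Requirement | Instances |
|---|---|
| None (standard) | $O(\log k/\delta^2)$ |
| Each instance is scored on one hypothesis only [7] | $\Omega(k/\delta^2)$ |
| Dependence-free (Theorems 2, 3) | $\tilde\Theta(\sqrt k/\delta^2)$ |
| Order-preserving, with or without a monotone curve (Theorems 2, 3) | $\tilde\Theta(\sqrt k/\delta^2)$ |
| Order-preserving up to $\tau$ (Theorem 4) | $\tilde\Theta(\min\{\sqrt k,\log(1/\tau)\}/\delta^2)$ |

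Earlier work is reviewed in Section II and the setting is fixed in Section III. Section IV gives the algorithms and Section V the theorems. Sections VI and VII discuss the results and conclude. The lemmas are proved in the appendices.

## II. Related Works

Devroye, Györfi and Lugosi [4] asked whether a universally consistent learner can be monotone, and Pestov [5] constructed one. Viering, Mey and Loog [2] and Mhammedi [6] obtained monotonicity with high probability. Bousquet et al. [3] gave a wrapper that is exactly monotone. These works and Kam's [1] vary the amount of data. To our knowledge, the data cost of monotonicity in the candidates has not been studied, and neither has the least cost of being dependence-free.

The usual way to be dependence-free is to score each instance on a single hypothesis, possibly chosen adaptively. Such rules are bandit algorithms, and they need order $k/\delta^2$ instances [7]. The closest algorithm to ours is the exponential Bernoulli race of Dughmi, Hartline, Kleinberg and Niazadeh [8]. It draws $i$ with probability exactly proportional to $e^{-\beta\epsilon_i}$, using an expected $O(\beta^4k^2\log(\beta k))$ single-hypothesis draws. We need a fixed budget that is sublinear in $k$.

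Several of our ingredients are borrowed.

- Asadi and Littman [9] proposed the *mellowmax* operator as a well-behaved replacement for the Boltzmann average. Our expected error approximates its minimising version. We obtain it by randomising the temperature, which is the thermodynamic integration identity [10].
- Our sampler uses the Poisson estimator of an exponential [11] and a Poisson race with pruning, as in A* sampling [12].
- Our test uses Grover's iteration [13], which Dürr and Høyer [14] applied to minimum finding. Aaronson and Ambainis [15] observed that a quantum query algorithm remains a bounded multilinear form when each query receives a different input; see also [16]. We give each query a different block of validation data.
- The lower bound reduces to a theorem of Nisan and Szegedy [17].

Quantum best-arm algorithms [18] also gain a square root, but they assume a quantum oracle. Here both the data and the computation are classical.

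## III. Background

### A. Notation and Setting

Let $H=(h_1,\dots,h_k)$ with $k\ge2$. An instance drawn from the data distribution $D$ yields a *loss vector* $X\in\{0,1\}^k$, where $X_i=1$ if $h_i$ misclassifies it. The law $\rho$ of $X$ is arbitrary. The true errors are $\epsilon=\epsilon(\rho)=\mathbb EX$. We write $\epsilon_{\min}$ for their minimum, $\bar\epsilon$ for their mean, and $\Delta=\max_i\epsilon_i-\epsilon_{\min}$.

A *rule* with budget $t$ reads at most $t$ i.i.d. loss vectors, may randomise, and returns an index $I$. Its expected true error is $E_t(\rho)=\mathbb E\,\epsilon_I$. Its *regret* is $\sup_\rho(E_t(\rho)-\epsilon_{\min})$. A sequence of rules is *monotone* if $E_{t+1}(\rho)\le E_t(\rho)$ for all $t\ge 0$ and all $\rho$.

**Definition 1 (Dependence-Free).** *A procedure is dependence-free if the law of its output depends on $\rho$ only through $\epsilon(\rho)$.*

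**Definition 2 (Order-Preserving).** *A rule is order-preserving up to $\tau$ if $\epsilon(\rho')\le\epsilon(\rho)$ coordinatewise implies $E_t(\rho')\le E_t(\rho)+\tau$. It is order-preserving if this holds with $\tau=0$.*

Any two laws $\rho,\rho'$ arise from two lists of hypotheses under one distribution $D$: take an independent pair $(X,X')$ as the input and $0$ as the label. So a rule is order-preserving exactly when, for every $D$, swapping a hypothesis for one with no larger true error never hurts.

### B. Kam's Algorithm

Let $k=2$, $t\ge1$ and $\epsilon_1=0$. Kam's algorithm returns $h_2$ only if $h_2$ makes no mistake on $t$ instances and then wins the tie. Hence
$$E_t=\tfrac12\,\epsilon_2(1-\epsilon_2)^t .$$
Improving $h_2$ from error $1$ to error $1/2$ raises $E_t$. This happens with a shared sample and with private samples alike.

## IV. Algorithm

For two hypotheses it is enough to weaken the evidence by a random amount.

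**Algorithm 1** ($k=2$)

1. Draw $s$ uniformly from $[0,1]$.
2. Let each instance vote for $h_1$ with probability $\frac12(1+s(X_2-X_1))$, and for $h_2$ otherwise.
3. Return the hypothesis with more votes, breaking a tie by a fair coin.

For general $k$, define
$$\pi_i(x)=\frac{e^{-x_i}}{\sum_je^{-x_j}},\qquad G_\beta(\epsilon)=-\frac1\beta\ln\Big(\frac1k\sum_ie^{-\beta\epsilon_i}\Big).$$
Since $\nabla G_\beta(\epsilon)=\pi(\beta\epsilon)$ and $G_\beta(0)=0$,
$$\int_0^1\langle\epsilon,\pi(s\beta\epsilon)\rangle\,ds=G_\beta(\epsilon).\tag{1}$$
A draw from $\pi(s\beta\epsilon)$ with uniform $s$ therefore has expected error $G_\beta(\epsilon)$, which increases in every $\epsilon_i$.

Lemma 2 below provides a dependence-free procedure $\mathrm{Race}(\beta,\eta)$ that draws from $\pi(\beta\epsilon)$ up to an error $\eta$. With $C_0\ge1$ the constant of that lemma, put
$$\beta_t=\Big(\frac{t}{25^3C_0\sqrt k\,\ln^3(kt)}\Big)^{1/2},\qquad \eta_t=(192k^3t^4)^{-2}.$$

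**Algorithm 2** (any $k$, budget $t$)

1. If $t=0$ or $\beta_t<1$, return a uniformly random hypothesis.
2. With probability $1/t$, return a uniformly random hypothesis.
3. Put the hypotheses in uniformly random order and draw $s$ uniformly from $[0,1]$.
4. Replace each loss vector by the zero vector, independently, with probability $1-s$.
5. Return the hypothesis chosen by $\mathrm{Race}(\beta_t,\eta_t)$ on these vectors.

To see where the saving comes from, let a block of instances produce a diagonal matrix with entry $-1$ for each hypothesis that looks good and $+1$ for the others. The entries may be strongly correlated, but the expected matrix depends on the true errors alone. The same holds for a product in which such matrices, from disjoint blocks, alternate with a fixed reflection. This product is orthogonal, so a matrix element of it can serve as the bias of a coin. As in Grover's search, about $\sqrt k$ factors suffice for the coin to notice a single good hypothesis. Race uses these coins to draw up a shortlist, and only the shortlist receives private samples.

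## V. Theoretical Results

### Assumptions

Like Kam's algorithm, a rule sees the hypotheses only through their losses and returns one of them. Nothing is assumed about the dependence between hypotheses. The letters $c$ and $C$, and the constants in $O(\cdot)$, are positive and absolute.

**Theorem 1 (Two Hypotheses).** *Algorithm 1 is dependence-free, order-preserving and monotone. For $t\ge1$ its regret is at most $1.26/\sqrt t$.*

**Theorem 2 ($k$ Hypotheses).** *Algorithm 2 is dependence-free, order-preserving and monotone. For $t\ge1$ its regret is at most*
$$C\,\frac{k^{1/4}}{\sqrt t}\,\ln k\,\ln^{3/2}(kt).$$

**Theorem 3 (Lower Bound).** *Every rule with budget $t\ge1$ that is dependence-free or order-preserving has regret at least*
$$\min\Big\{\frac16,\ \frac{k^{1/4}}{36\sqrt t}\Big\}.$$

**Theorem 4 (Tolerance).** *Let $0<\delta\le1/6$, $0\le\tau\le1/2$ and $\ell=\ln(k/\delta)$. The least budget $t^*$ of a rule that has regret at most $\delta$ and is order-preserving up to $\tau$ satisfies*
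$$\frac{c}{\delta^2}\min\Big\{\sqrt k,\frac{\ln(1/\tau)}{\ell}\Big\}\ \le\ t^*\ \le\ \frac{C\ell^5}{\delta^2}\min\{\sqrt k,\ln(1/\tau)\}.$$

### A. Preliminaries

**Composition.** Suppose a procedure accesses the data only through dependence-free subroutines, each run on fresh instances. Suppose also that all its decisions are functions of its own coins and earlier subroutine outputs. Then it is dependence-free, by induction over the calls.

**The target function.** We have $\epsilon_{\min}\le G_\beta\le\epsilon_{\min}+(\ln k)/\beta$. Put $\Phi_\beta=\bar\epsilon-G_\beta$. By the power mean inequality, $\Phi_\beta$ is non-decreasing in $\beta$.

Let $v=\frac1k\sum_i(\epsilon_i-\bar\epsilon)^2$, so that $\Delta^2/(2k)\le v\le1$. Since $e^{-x}\ge1-x+x^2/3$ on $[-1,1]$, for $\beta\ge1$ we get
$$\Phi_\beta\ge\Phi_1=\ln\Big(\frac1k\sum_ie^{-(\epsilon_i-\bar\epsilon)}\Big)\ge\ln\Big(1+\frac v3\Big)\ge\frac v6\ge\frac{\Delta^2}{12k}.\tag{2}$$

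### B. Four Lemmas

**Lemma 1 (Reflection Test).** *Let $J$ be a non-empty set of hypotheses with real thresholds $\theta_j$. Let $\beta\ge1$ and $L\ge1+\ln k$. There is a dependence-free test that reads $O(\sqrt{|J|}\,\beta^2L^2)$ instances and, with probability at least $1-e^{-L}$,*

- *answers yes if $\epsilon_j\le\theta_j$ for some $j\in J$;*
- *answers no if $\epsilon_j>\theta_j+1/\beta$ for all $j\in J$.*

**Lemma 2 (Race).** *Let $\beta\ge1$ and $0<\eta\le1/2$. There is a dependence-free procedure $\mathrm{Race}(\beta,\eta)$ that reads at most $C_0\sqrt k\,\beta^2\ln^3(k\beta/\eta)$ instances and returns each $i$ with probability within $\eta$ of $\pi_i(\beta\epsilon)$. The constant $C_0$ is absolute.*

**Lemma 3 (Effective Degree).** *Let $0<\delta\le1/6$ and $\tau\ge0$. Suppose a rule with budget $t$ satisfies*

- *$E_t(\rho)-\epsilon_{\min}\le\delta$ whenever all true errors lie in $\{\frac12-3\delta,\frac12+3\delta\}$;*
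- *$|E_t(\rho)-E_t(\rho')|\le\tau$ whenever $\epsilon(\rho)=\epsilon(\rho')$.*

*Then $t\delta^2\ge1/81$ and*
$$513\,t\delta^2\ge\min\Big\{\sqrt{k/6},\ \frac{\ln(1/(32\tau))}{\ln(k(t+1)^2)}\Big\}.$$

**Lemma 4 (Shared Sample).** *If dependence-freeness is not required, the accuracy in Lemma 2 can be reached with $O(\beta^2\ln(6k\beta)\ln(3/\eta))$ instances.*

The proofs are in Appendices A to D.

### C. Theorem 1

**1. To Prove.** The outcome depends only on $\epsilon$. Moreover, $E_t$ is non-decreasing in each $\epsilon_i$, non-increasing in $t$, and within $1.26/\sqrt t$ of $\epsilon_{\min}$.

**2. Proof.** Given $s$, the votes are i.i.d. and favour $h_1$ with probability $\frac12(1+s(\epsilon_2-\epsilon_1))$. So the rule is dependence-free.

For $x\in[0,1]$, let $w_t(x)$ be the probability that the majority of $t$ independent signs with mean $x$ is negative, ties counting one half. Then
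$$E_t=\epsilon_{\min}+\Delta\int_0^1w_t(s\Delta)\,ds=\epsilon_{\min}+\int_0^\Delta w_t(x)\,dx.$$
The derivative in the larger error is $w_t(\Delta)\ge0$, and in the smaller it is $1-w_t(\Delta)\ge0$. Hence the rule is order-preserving.

Majority is the Bayes test between the means $x$ and $-x$ under equal priors, and its error is $w_t(x)$. Ignoring the last vote gives a competing test, so $w_{t+1}\le w_t$ and the rule is monotone. Finally, Hoeffding's inequality gives $w_t(x)\le e^{-tx^2/2}$, whose integral over $[0,\infty)$ is below $1.26/\sqrt t$. ∎

### D. Theorem 2

**1. To Prove.** Algorithm 2 stays within budget and is dependence-free. Moreover, $\partial E_t/\partial\epsilon_j\ge0$, $E_t-E_{t+1}\ge0$, and the regret is at most $(2+\ln k)/\beta_t$.

**2. Proof.** Call $t$ *active* if $t\ge 1$ and $\beta_t\ge1$. An active $t$ exceeds $e^3$, and $t/\ln^3(kt)$ increases from there on. So all later budgets are active, and $\beta_t$ increases along them. For inactive $t$ the choice is uniform and $E_t=\bar\epsilon$. This rule is dependence-free and order-preserving, and for $t\ge1$ its regret is at most $1<1/\beta_t$.

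Now let $t$ be active.

*Budget and dependence.* Since $\beta_t\le t$, we have $k\beta_t/\eta_t\le192^2k^7t^9\le(kt)^{25}$. So Race reads at most $t$ instances. Given $s$ and the order, its input is i.i.d., with true errors a permutation of $s\epsilon$. Hence Algorithm 2 is dependence-free.

*The sampling error.* Let $p(\epsilon)$ be the law of the output of steps 3 to 5. Put
$$r(\epsilon)=p(\epsilon)-\int_0^1\pi(s\beta_t\epsilon)\,ds,\qquad \zeta_t=\langle\epsilon,r(\epsilon)\rangle .$$
Lemma 2 gives $|r_i|\le\eta_t$. By (1),
$$E_t=\frac{\bar\epsilon}{t}+\Big(1-\frac1t\Big)(G_{\beta_t}+\zeta_t)=\bar\epsilon-\Big(1-\frac1t\Big)(\Phi_{\beta_t}-\zeta_t).\tag{3}$$

Because the rule is dependence-free, we may compute $p$ under independent coordinates. As a function of $\epsilon_j$ alone, $p_i$ is then a Bernstein polynomial of degree $t$ with coefficients in $[0,1]$. Thus $|\partial_j^2p_i|\le2t^2$. Also $|\partial_j^2\pi_i|\le1$ and $\beta_t\le t$, so $|\partial_j^2r_i|\le3t^2$. Taylor's formula, with a step of length $\sqrt{\eta_t}$ that stays inside $[0,1]$, gives
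$$|\partial_jr_i|\le\big(2+\tfrac32t^2\big)\sqrt{\eta_t}\le\xi:=\frac1{48k^3t^2}.$$
It follows that
$$|\partial_j\zeta_t|\le\eta_t+k\xi\le\frac1{24k^2t^2}.\tag{4}$$

If all true errors are equal, the law of the position chosen by Race does not depend on the random order. Then $p$ is uniform and $r=0$. Comparing $\epsilon$ with $(\epsilon_{\min},\dots,\epsilon_{\min})$ therefore gives $|r_i(\epsilon)|\le k\xi\Delta$. As $\sum_ir_i=0$,
$$|\zeta_t|=\Big|\sum_i(\epsilon_i-\epsilon_{\min})r_i\Big|\le k^2\xi\Delta^2=\frac{\Delta^2}{48kt^2}.\tag{5}$$

*Order.* By (3), (4) and $\partial_jG_\beta\ge0$,
$$\frac{\partial E_t}{\partial\epsilon_j}\ge\frac1{kt}-\frac1{24k^2t^2}>0.$$

*Monotonicity.* By (2), (3) and (5), $E_t\le\bar\epsilon$. This covers the step into the first active budget. For every active $t$,
$$\begin{aligned}E_t-E_{t+1}&\ge\frac{\Phi_{\beta_t}}{t(t+1)}-|\zeta_t|-|\zeta_{t+1}|&&\text{(by (3) and }\Phi_{\beta_{t+1}}\ge\Phi_{\beta_t})\\&\ge\frac{\Delta^2}{24kt^2}-\frac{2\Delta^2}{48kt^2}=0&&\text{(by (2) and (5)).}\end{aligned}$$

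*Regret.* By (3) and (5), $|E_t-G_{\beta_t}|\le2/t$. Hence $E_t-\epsilon_{\min}\le(2+\ln k)/\beta_t$. ∎

### E. Theorem 3

**1. To Prove.** If the regret is at most $\delta\in(0,1/6]$, then $\delta\ge k^{1/4}/(36\sqrt t)$.

**2. Proof.** A dependence-free rule has $E_t(\rho)=E_t(\rho')$ whenever $\epsilon(\rho)=\epsilon(\rho')$. So does an order-preserving rule, by applying Definition 2 in both directions. Lemma 3 with $\tau=0$ gives $513\,t\delta^2\ge\sqrt{k/6}$, and $513\sqrt6<36^2$. ∎

### F. Theorem 4

**1. To Prove.** The two bounds on $t^*$.

**2. Proof.** For the lower bound we may assume $t^*\le\sqrt k/\delta^2$. Then $k(t^*+1)^2\le(k/\delta)^4$, so the denominator in Lemma 3 is at most $4\ell$. If $\tau\le2^{-10}$, then $\ln(1/(32\tau))\ge\frac12\ln(1/\tau)$ and the bound follows. For larger $\tau$ it follows from $t^*\delta^2\ge1/81$.

For the upper bound, Theorem 2 gives regret $\delta$ with $O(\sqrt k\,\ell^5/\delta^2)$ instances. For $\tau>0$ we may instead run steps 3 to 5 of Algorithm 2 with the sampler of Lemma 4, taking $\beta=2(\ln k)/\delta$ and $\eta=\min\{\tau,\delta\}/(2k)$. By (1), for every $\rho$ the expected error is within $\min\{\tau,\delta\}/2$ of $G_\beta(\epsilon)$. So this rule has regret at most $\delta$ and is order-preserving up to $\tau$. It reads $O(\ell^4\ln(1/\tau)/\delta^2)$ instances. ∎

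### G. Growing Hypothesis Set

Run Algorithm 2 on $k$ slots. At each step add one instance, and overwrite any slots with hypotheses that are no worse than their occupants. If the true errors change from $\epsilon$ to $\epsilon'$, Theorem 2 gives
$$E_{t+1}(\epsilon')\le E_{t+1}(\epsilon)\le E_t(\epsilon).$$

In particular, let an empty slot abstain, and count abstention as a mistake. Then arbitrary new hypotheses can enter empty slots, on any schedule chosen independently of the validation data, and the learning curve stays monotone. With one new hypothesis per instance, the regret at $t=k$ is $t^{-1/4}$ up to logarithms. By Theorem 3 this exponent is optimal for order-preserving rules. Private samples would at that point hold one instance each.

## VI. Discussion

Order-preservation has a cost that the worst-case rate does not show. Take any positive $\delta$ below the bound of Theorem 3. By Lemma 3, an order-preserving rule has excess error above $\delta$ on some problem with $\epsilon_{\min}=\frac12-3\delta$. Keep one best hypothesis and raise all other true errors to $1$. The excess cannot fall. So the rule pays order $k^{1/4}/\sqrt t$ even on a problem where Kam's algorithm, with a shared sample, pays at most $2^{-t}$.

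In return, the learning curve has a known form: for active $t$, Algorithm 2 stays within $2/t$ of $G_{\beta_t}(\epsilon)$ under every distribution. Theorem 4 shows that the factor $\sqrt k$ is the price of exactness. Violations that are polynomially small in $k/\delta$ cost only logarithmic factors.

There are several limitations. Algorithm 2 saves instances, but it still scores many hypotheses on each one, and its constants are too large for practice. Section V.G fixes the number of slots in advance. The lower bound is not proved for rules that inspect the inputs or combine hypotheses into a new classifier. Finally, a logarithmic gap remains between Theorems 2 and 3. We do not know whether order-preservation costs more than dependence-freeness within that gap.

## VII. Conclusion

One can choose among $k$ arbitrarily dependent hypotheses so that neither an extra instance nor a better hypothesis ever raises the expected error. Up to logarithms this takes $\sqrt k/\delta^2$ validation instances, against $k/\delta^2$ for private samples. No rule whose expected error is determined by the true errors can do better.

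## References

[1] Kam, B., "Towards a Linear-Data Monotone Wrapper Algorithm for Machine Learning Algorithms," MSc thesis, TU Delft, 2023.

[2] Viering, T. J., Mey, A., and Loog, M., "Making Learners (More) Monotone," *IDA*, 2020.

[3] Bousquet, O., Daniely, A., Kaplan, H., Mansour, Y., Moran, S., and Stemmer, U., "Monotone Learning," *COLT*, 2022.

[4] Devroye, L., Györfi, L., and Lugosi, G., *A Probabilistic Theory of Pattern Recognition*, Springer, 1996.

[5] Pestov, V., "A Universally Consistent Learning Rule with a Universally Monotone Error," *JMLR*, Vol. 23, 2022.

[6] Mhammedi, Z., "Risk-Monotonicity in Statistical Learning," arXiv:2011.14126.

[7] Mannor, S., and Tsitsiklis, J. N., "The Sample Complexity of Exploration in the Multi-Armed Bandit Problem," *JMLR*, Vol. 5, 2004.

[8] Dughmi, S., Hartline, J. D., Kleinberg, R., and Niazadeh, R., "Bernoulli Factories and Black-Box Reductions in Mechanism Design," *STOC*, 2017.

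[9] Asadi, K., and Littman, M. L., "An Alternative Softmax Operator for Reinforcement Learning," *ICML*, 2017.

[10] Gelman, A., and Meng, X.-L., "Simulating Normalizing Constants: From Importance Sampling to Bridge Sampling to Path Sampling," *Statistical Science*, Vol. 13, 1998.

[11] Beskos, A., Papaspiliopoulos, O., Roberts, G. O., and Fearnhead, P., "Exact and Computationally Efficient Likelihood-Based Estimation for Discretely Observed Diffusion Processes," *JRSS B*, Vol. 68, 2006.

[12] Maddison, C. J., Tarlow, D., and Minka, T., "A* Sampling," *NIPS*, 2014.

[13] Grover, L. K., "A Fast Quantum Mechanical Algorithm for Database Search," *STOC*, 1996.

[14] Dürr, C., and Høyer, P., "A Quantum Algorithm for Finding the Minimum," arXiv:quant-ph/9607014.

[15] Aaronson, S., and Ambainis, A., "Forrelation: A Problem that Optimally Separates Quantum from Classical Computing," *STOC*, 2015.

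[16] Aaronson, S., Ambainis, A., Iraids, J., Kokainis, M., and Smotrovs, J., "Polynomials, Quantum Query Complexity, and Grothendieck's Inequality," arXiv:1511.08682.

[17] Nisan, N., and Szegedy, M., "On the Degree of Boolean Functions as Real Polynomials," *Computational Complexity*, Vol. 4, 1994, pp. 301–313.

[18] Wang, D., You, X., Li, T., and Childs, A. M., "Quantum Exploration Algorithms for Multi-Armed Bandits," *AAAI*, 2021.

## Appendix A. Reflection Test Proof

**To prove.** Lemma 1.

**Proof.** Let $m=|J|$, $u=m^{-1/2}(1,\dots,1)\in\mathbb R^J$ and $R=2uu^\top-\mathrm{Id}$. Put $\alpha=1/(8\sqrt m)$, $z=1-\alpha$ and $T_0=\lceil3/\alpha\rceil\le25\sqrt m$.

A *query* reads $\lceil20\beta^2L\rceil$ fresh instances and forms a diagonal matrix $Q$. The entry $Q_{jj}$ is $-1$ if the error rate of $h_j$ on these instances is at most $\theta_j+1/(2\beta)$, and $+1$ otherwise. Let $\kappa=e^{-10L}$. By Hoeffding's inequality, $P(Q_{jj}=1)\le\kappa$ if $\epsilon_j\le\theta_j$, and $P(Q_{jj}=-1)\le\kappa$ if $\epsilon_j>\theta_j+1/\beta$.

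A *round* draws $T$ with $P(T=n)=\alpha z^n$ for $n\ge0$. If $T>T_0$, it sets $Z=1$ and reads nothing. Otherwise it makes $T$ queries and sets
$$Z=\langle u,\,RQ_T\cdots RQ_1u\rangle .$$
All the matrices are orthogonal, so $|Z|\le1$. The round *fires* with probability $(1-Z)/2$. The test runs $\lceil2L\rceil$ independent rounds and answers yes if any of them fires. It reads $O(\sqrt m\beta^2L^2)$ instances.

*Dependence.* Let $\bar Q=\mathbb EQ$. Its diagonal entry $q_j\in[-1,1]$ depends on $\rho$ only through $\epsilon_j$. The queries are independent, so $\mathbb E[Z\mid T=n]=\langle u,(R\bar Q)^nu\rangle$ for $n\le T_0$. The firing probability is thus a function of $\epsilon$.

*The no case.* Every query equals $\mathrm{Id}$, except with probability at most $\lceil2L\rceil T_0m\kappa\le75Lk^{3/2}e^{-10L}\le e^{-L}$. Since $Ru=u$, every round then has $Z=1$ and none fires.

*The yes case.* Without the cut-off at $T_0$, the mean of $Z$ would be $\alpha\langle u,v\rangle$, where $v=(\mathrm{Id}-zR\bar Q)^{-1}u$. Expanding $R$ in the equation $v-zR\bar Qv=u$ shows that $(\mathrm{Id}+z\bar Q)v=bu$ for some scalar $b$. Taking the inner product of the same equation with $u$ gives $\langle u,(\mathrm{Id}-z\bar Q)v\rangle=1$. Hence $bB=1$, where
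$$B=\frac1m\sum_{j\in J}\frac{1-zq_j}{1+zq_j},\qquad\text{and so}\qquad\langle u,v\rangle=\frac bm\sum_{j\in J}\frac1{1+zq_j}=\frac12\Big(1+\frac1B\Big).$$

Every term of $B$ is positive, including those of hypotheses close to their thresholds. Some $j$ has $q_j\le-1+2\kappa\le-z$, and its term is at least $(1+z^2)/(1-z^2)\ge1/(2\alpha)$. So $B\ge1/(2\alpha m)$ and
$$\alpha\langle u,v\rangle\le\frac\alpha2+\alpha^2m\le\frac5{64}.$$
The cut-off changes the mean by at most $2z^{T_0}\le2e^{-3}$. Thus $\mathbb EZ<1/5$, and a round fires with probability at least $2/5$. The test answers no with probability at most $(3/5)^{2L}\le e^{-L}$. ∎

## Appendix B. Race Proof

**To prove.** Lemma 2.

**Proof.** Let $L=C'\ln(k\beta/\eta)$ for a large constant $C'$. Put $\lambda=80\beta^2L$, $N=\lceil8L\rceil$ and $\varphi_i=e^{-\beta\epsilon_i}$. We describe an ideal race that uses unlimited private data, and then find its winner cheaply.

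*Marks.* A mark for $h_i$ is $W=(1-\beta/\lambda)^K$, where $K$ counts the mistakes of $h_i$ on a private sample of Poisson$(\lambda)$ size. Then $K$ is Poisson$(\lambda\epsilon_i)$, so
$$\mathbb EW=\varphi_i,\qquad\mathbb EW^2=\varphi_i^2e^{\epsilon_i\beta^2/\lambda}\le2\varphi_i^2.$$
The Poisson tail bound $P(|K-\mathbb EK|>x)\le2e^{-x^2/(2(\mathbb EK+x))}$ shows that $|K-\lambda\epsilon_i|\le\lambda/(4\beta)$, except with probability $2e^{-2L}$. On that event, $|\ln(1-x)+x|\le x^2$ for $x=\beta/\lambda$ gives $|\ln(W/\varphi_i)|\le\frac14+\frac{5\beta^2}{4\lambda}\le1$. Hence
$$P\big(|\ln(W/\varphi_i)|>1\big)\le2e^{-2L}.\tag{6}$$

*The ideal race.* Give each $h_i$ an independent unit-rate Poisson process $a_{i,1}<a_{i,2}<\cdots$, and give each arrival an independent mark $W_{i,r}$. The *score* of an arrival is $a_{i,r}/W_{i,r}$. By the marking and mapping theorems the scores of $h_i$ form a Poisson process, and the expected number below $x$ is $x\,\mathbb EW=x\varphi_i$. So the least scores $\sigma_i$ are independent exponential variables with rates $\varphi_i$. The *winner* $\arg\min_i\sigma_i$ therefore has law exactly $\pi(\beta\epsilon)$.

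Put $y_i=\ln a_{i,1}+\beta\epsilon_i$ and $y_{\min}=\min_iy_i$. Consider the following events, the first five for every $i$.

(a) $\sigma_i\le L/\varphi_i$. This fails with probability $e^{-L}$.

(b) No arrival of $h_i$ with score at most $L/\varphi_i$ has a mark above $e\varphi_i$. The expected number of such arrivals is $L\,\mathbb E[(W/\varphi_i)\mathbf 1\{W>e\varphi_i\}]\le2Le^{-L}$, by Cauchy–Schwarz and (6).

(c) $a_{i,N}>3L$. This fails with probability at most $e^{3L(e-1)-8L}\le e^{-L}$.

(d) The first $N$ marks lie in $[\varphi_i/e,e\varphi_i]$. This fails with probability at most $2Ne^{-2L}$.

(e) The first $N$ private samples have size at most $2\lambda$ each. This fails with probability at most $Ne^{-\lambda/4}$.

(f) At most $n=\lceil e^5L\rceil$ hypotheses have $y_i\le y_{\min}+5$.

For (f), note that the points $a_{i,r}/\varphi_i$ together form a homogeneous Poisson process $\Gamma_1<\Gamma_2<\cdots$ with $\Gamma_1=e^{y_{\min}}$. If (f) fails, then $\Gamma_1/\Gamma_{n+1}\ge e^{-5}$. This ratio is distributed as the minimum of $n$ independent uniform variables, so (f) fails with probability at most $(1-e^{-5})^n\le e^{-L}$.

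Under (a) and (b), the arrival that attains $\sigma_i$ is at most $eL$. By (c) it is among the first $N$. By (d) it follows that $|\ln\sigma_i-y_i|\le1$. Hence the winner has $y_i\le y_{\min}+2$.

*The procedure.* Race first draws $N$ arrivals for each hypothesis, which takes no data. Let $\mathrm{Test}(J,\theta)$ be the test of Lemma 1 with $\theta_j=(\theta-\ln a_{j,1})/\beta$, run on fresh instances. Say that it *errs* if it answers no although $\min_Jy_j\le\theta$, or yes although $\min_Jy_j>\theta+1$. Given the past, it errs with probability at most $e^{-L}$.

1. Start from $\mathrm{lo}=\min_i\ln a_{i,1}$ and $\mathrm{hi}=\mathrm{lo}+\beta$. Repeat $\lceil\log_2\beta\rceil$ times: run Test on all of $H$ at the midpoint of lo and hi. Move hi to the midpoint on a yes, and lo on a no.
2. Put $\theta=\mathrm{lo}+4$ and place the hypotheses at the leaves of a balanced binary tree. Run $\mathrm{Test}(\cdot,\theta)$ at the root, and at both children of every internal node that answers yes. The *shortlist* consists of the leaves that answer yes.
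3. Draw the first $N$ marks of each shortlisted hypothesis, and return the hypothesis with the least score.

Each test is charged its maximal number of instances, and each mark its sample size. If the next charge would exceed the budget, or if the shortlist is empty, Race returns the first hypothesis. A mark involves only one hypothesis, so Race is dependence-free by Lemma 1 and composition.

*Correctness and cost.* Suppose that (a) to (f) hold and no test errs. Step 1 maintains $\mathrm{lo}\le y_{\min}\le\mathrm{hi}+1$ and ends with $\mathrm{hi}-\mathrm{lo}\le1$. Thus $y_{\min}+2\le\theta$ and $\theta+1\le y_{\min}+5$. By the first inequality the winner is shortlisted, and step 3 returns it.

By the second inequality and (f), at most $n$ nodes per level answer yes, so at most $2n$ per level are tested. A node at depth $d$ holds at most $\lceil k/2^d\rceil$ hypotheses, and the square roots of these sizes sum to $O(\sqrt k)$ over the levels. So step 2 costs $O(\sqrt k\beta^2L^3)$ instances. Step 1 costs the same, and step 3 costs at most $2\lambda nN=O(\beta^2L^3)$. For $C_0$ large enough in terms of $C'$, the budget is not reached.

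There are never more than $2k+\lceil\log_2\beta\rceil$ tests. Hence Race returns the winner of the ideal race except with probability $O(kLe^{-L})$. This is at most $\eta$ when $C'$ is large. ∎

## Appendix C. Effective Degree Proof

**To prove.** Lemma 3. We use two published results.

- *Markov's inequality.* A real polynomial $q$ of degree at most $n$ satisfies $\max|q'|\le(n^2/b)\max|q|$ on $[-b,b]$.
- *Nisan and Szegedy* [17]. A real polynomial that is within $1/3$ of the OR function at every point of $\{0,1\}^k$ has degree at least $\sqrt{k/6}$.

**Proof.** Put $\gamma=6\delta\le1$. For $a\in\{-1,1\}^k$ and $z\in[-1,1]$, let $\rho_{z,a}$ give mass $(1+z)/2$ to the loss vector $(\mathbf 1+a)/2$ and mass $(1-z)/2$ to $(\mathbf 1-a)/2$. Its true errors are $(\mathbf 1+za)/2$. Therefore
$$2E_t(\rho_{z,a})-1=z\,g_a(z),\qquad\text{where } g_a(z)=\mathbb E_{\rho_{z,a}}[a_I].$$
The first assumption, applied at $z=\gamma$, gives
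$$0\le g_a(\gamma)-\min_ia_i\le\tfrac13.\tag{7}$$

*A two-point bound.* For non-constant $a$, (7) gives $g_a(\gamma)\le-2/3$ and $g_a(-\gamma)=-g_{-a}(\gamma)\ge2/3$. So the samples under $\rho_{\gamma,a}$ and $\rho_{-\gamma,a}$ are at total variation distance at least $2/3$. Their Bhattacharyya coefficient is $(1-\gamma^2)^{t/2}$, so this distance is at most $\sqrt{1-(1-\gamma^2)^t}\le\gamma\sqrt t$. Hence $t\gamma^2\ge4/9$, which is the first claim. It also gives
$$d:=\lceil3t\gamma^2\rceil+4\le3t\gamma^2+5\le513\,t\delta^2.$$

*Truncation.* The polynomial $g_a(z)=\sum_jg_{a,j}z^j$ is a sum over $2^t$ samples, each contributing its probability times a number in $[-1,1]$. So for complex $z$,
$$|g_a(z)|\le\Big(\frac{|1+z|+|1-z|}2\Big)^t\le(1+|z|^2)^{t/2}\le e^{t|z|^2/2}.$$
Cauchy's estimate on $|z|=2\gamma$ gives $|g_{a,j}|\gamma^j\le2^{-j}e^{2t\gamma^2}$. Since $e^2<8$,
$$\Big|g_a(\gamma)-\sum_{j<d}g_{a,j}\gamma^j\Big|\le2^{1-d}e^{2t\gamma^2}\le\tfrac18.\tag{8}$$

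*One polynomial for all $a$.* For $\mu\in[-1/k,1/k]^k$, the formula $\nu_\mu(x)=2^{-k}(1+\langle\mu,2x-\mathbf 1\rangle)$ defines a law on $\{0,1\}^k$ with true errors $(\mathbf 1+\mu)/2$. It is affine in $\mu$, so $f(\mu)=2E_t(\nu_\mu)-1$ is a polynomial of degree at most $t+1$. Let $f_j$ be its homogeneous part of degree $j$.

For real $|z|\le1/k$, the laws $\nu_{za}$ and $\rho_{z,a}$ have the same true errors. The second assumption gives $|f(za)-zg_a(z)|\le2\tau$ there. Put $\Lambda=k(t+1)^2$. Applying Markov's inequality $j\ge1$ times and evaluating at $z=0$ gives
$$|f_j(a)-g_{a,j-1}|\le2\tau\Lambda^j/j!.$$
The polynomial $P(a)=\sum_{j=1}^d\gamma^{j-1}f_j(a)$ has degree at most $d$. By (7) and (8),
$$\big|P(a)-\min_ia_i\big|\le\tfrac13+\tfrac18+4\tau\Lambda^d\qquad\text{for all }a\in\{-1,1\}^k.$$

If $32\tau\Lambda^d\le1$, the right side is below $2/3$. Then $(1-P)/2$ is within $1/3$ of the OR of the bits $(1-a_i)/2$, and so $d\ge\sqrt{k/6}$. Otherwise $d>\ln(1/(32\tau))/\ln\Lambda$. Either case gives the second claim. ∎

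## Appendix D. Shared Sample Proof

**To prove.** Lemma 4.

**Proof.** Put $n=\lceil\ln(3/\eta)\rceil$ and $m=\lceil C\beta^2n\ln(6k\beta)\rceil$. The procedure reads two samples of size $m$. Let $\hat\epsilon$ be the mean of the first, and put $\psi(w)=\pi(\beta\hat\epsilon+\beta w)$. We estimate the Taylor series of $\psi$ at $w=\epsilon-\hat\epsilon$ term by term.

For complex $w$ with $\|w\|_\infty\le1/(2\beta)$, we have $|e^{-\beta w_i}|\le e^{1/2}$ and $\mathrm{Re}\,e^{-\beta w_i}\ge e^{-1/2}\cos\frac12$. So $\psi$ is analytic there, with $|\psi_i(w)|\le4\psi_i(0)$. Let $A_j=D^j\psi(0)/j!$, viewed as a $j$-linear map. Apply Cauchy's estimate to $\psi_i(\sum_{b=1}^js_bY_b)$ with radii $|s_b|=1/(2\beta j\|Y_b\|_\infty)$, and use $j^j/j!\le e^j$. This gives
$$|A_j[Y_1,\dots,Y_j]_i|\le4\psi_i(0)\prod_{b=1}^j\big(6\beta\|Y_b\|_\infty\big).\tag{9}$$

For each $j\le n$, cut the second sample into $j$ disjoint blocks of size $\lfloor m/j\rfloor$. Let $\bar X_{j,b}$ be the block means, and put $Y_{j,b}=\bar X_{j,b}-\hat\epsilon$ and
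$$\hat p=\psi(0)+\sum_{j=1}^nA_j[Y_{j,1},\dots,Y_{j,j}].$$
Since $\sum_i\psi_i\equiv1$, the coordinates of $\hat p$ sum to $1$. The procedure draws from $\hat p$ if $\hat p\ge0$, and returns the first hypothesis otherwise. By (9), we always have $|\hat p_i|\le6(6\beta)^n$.

Put $x=1/(90\beta)$. Except with probability $2ke^{-2mx^2}$, we have $\|\epsilon-\hat\epsilon\|_\infty\le x$. Condition on such an $\hat\epsilon$. For each $j$ the blocks are independent, so $\mathbb E\hat p$ is the Taylor polynomial of order $n$ of $\psi$, evaluated at $\epsilon-\hat\epsilon$. By (9), each of its coordinates is within $4\sum_{j>n}15^{-j}\le15^{-n}$ of $\pi_i(\beta\epsilon)$.

The average $\frac1j\sum_b\|\bar X_{j,b}-\epsilon\|_\infty$ has mean at most $\sqrt{n\ln(2k)/m}\le x$. By the bounded differences inequality, it exceeds $2x$ with probability at most $e^{-mx^2}$. If this happens for no $j\le n$, then $\frac1j\sum_b6\beta\|Y_{j,b}\|_\infty\le1/5$ for every $j$. In that case (9) and the AM–GM inequality give
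$$|\hat p_i-\psi_i(0)|\le4\psi_i(0)\sum_{j\ge1}5^{-j}=\psi_i(0),$$
so $\hat p\ge0$.

Altogether, the probability of returning $i$ differs from $\pi_i(\beta\epsilon)$ by at most
$$2ke^{-2mx^2}+15^{-n}+7(6\beta)^n\,n\,e^{-mx^2}.$$
For large $C$, each term is at most $\eta/3$. ∎
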